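\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\qu}{\mathrm{qu}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\Large Near-optimal distribution-free upper confidence limits\\ for the categorical Gini correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The categorical Gini correlation $\rho_g$ measures the dependence between a numerical vector $\bX$ and a label $Y$ with $K$ known classes. The available confidence intervals for it are asymptotic and require a finite variance. We study what can be inferred from $n$ i.i.d.\ observations when nothing is assumed about $\bX$ beyond $\E\|\bX\|<\infty$, which is needed to define $\rho_g$. No nontrivial lower confidence limit exists, but an upper limit does. We construct one from the Bayesian bootstrap and, using the recent proof of Gaffke's conjecture, show that its coverage is at least $1-\alpha$ for every sample size, dimension and distribution. Our main theorem is that this limit is nearly optimal at each distribution separately. For $\alpha\le 1/8$, its $(1-\alpha)$-quantile exceeds that of any valid upper limit based on at most $cn$ observations by no more than $C\log(K/\delta)/(np_*)$. Here $p_*$ is the smallest class probability, $\delta\le\alpha/2$ is a tuning level, and $c,C$ are universal constants. If the second moment is finite and $\delta$ tends slowly to zero, the limit is also asymptotically efficient wherever the asymptotic variance is positive.
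\end{abstract}

\noindent{\bf Keywords:} Bayesian bootstrap; Categorical Gini correlation; Distribution-free inference; Heavy tails; Hellinger modulus.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62G15, 62H20

\section{Introduction}

Let $\bX$ be a random vector in $\mathbb R^d$ with distribution $F$, and let $Y$ take the values $1,\dots,K$ with probabilities $p_k>0$. Write $F_k$ for the distribution of $\bX$ given $Y=k$. Let $\Delta$ and $\Delta_k$ be the Gini mean differences of $F$ and $F_k$, that is, the expected Euclidean distances between two independent draws. Dang \emph{et al.} \cite{Dang} introduced the categorical Gini correlation
\begin{equation}\label{rho}
\rho_g=1-\frac{\sum_{k=1}^Kp_k\Delta_k}{\Delta}.
\end{equation}
It lies in $[0,1]$, and it vanishes exactly when $\bX$ and $Y$ are independent.

Dang \emph{et al.} proved that the sample version $\hat\rho_g$ is asymptotically normal under dependence. Hewage and Sang \cite{HS} applied jackknife empirical likelihood (JEL) \cite{JYZ} to obtain intervals under the conditions $\E\|\bX\|^2<\infty$ and $\rho_g\ne0$. They also considered an adjusted version for small samples and a weighted version for data with outliers. In their simulations the nominal 95\% intervals cover between about 90\% and 99\% of the time. Sang and Dang \cite{SD} use $\rho_g$ to discard features in classification, with guarantees that require sub-exponential tails. This work raises two questions. Which confidence statements about $\rho_g$ can be guaranteed at a given sample size when the tails are unknown? How accurate can such statements be?

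For a mean, Bahadur and Savage \cite{BS} showed that nothing can be guaranteed. Donoho \cite{Donoho} observed that semicontinuous functionals may still admit one-sided inference. Finite-sample intervals of efficient length are known for bounded means \cite{RW}. For nonnegative means, a bound conjectured by Gaffke \cite{Gaffke} was recently proved valid by Vlassis and Thomas \cite{VT}; see \cite{Ming,ZD} for its efficiency and for related tests. M\"uller, Luo and Barber \cite{MLB} study distribution-free lower bounds for the smallest risk in a model class. These results do not cover $\rho_g$. It is a ratio of two unbounded quadratic functionals, and neither of them has a distribution-free upper confidence limit.

We answer both questions for i.i.d.\ samples with $\E\|\bX\|<\infty$ and a known list of classes.
\begin{itemize}
\item Every valid lower limit is trivial (Theorem \ref{nolower}). An explicit modification of the Bayesian bootstrap gives an upper limit that is valid for all $n$, $d$, $K$ and all distributions (Theorem \ref{valid}).
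\item At every distribution, this limit is as small as any other valid limit, up to a universal factor in the sample size and an additive term of order $1/(n\min_kp_k)$ times a logarithm (Theorem \ref{main}, for $\alpha\le1/8$). The competitor may be designed for that one distribution. The constants do not depend on the dimension, the tails or the strength of dependence.
\item With a finite second moment and a slowly vanishing tuning level, the limit agrees to first order with the normal-theory limit, which cannot be improved (Theorem \ref{eff}).
\end{itemize}
The upper limit is the one needed to certify that a feature may be discarded, or that the classes differ by a negligible amount. We know of no earlier finite-sample limit for $\rho_g$ that avoids a bound on the support or the tails.

Several tools are borrowed. The construction combines Rubin's Bayesian bootstrap \cite{Rubin}, Gaffke's inequality, and the treatment of nuisance parameters by Berger and Boos \cite{BB}. Our benchmark is a local form of the Hellinger modulus of Donoho and Liu \cite{DL}, in the spirit of Cai, Low and Xia \cite{CLX}. The proof that the benchmark is attained uses the impartial trimming of Gordaliza \cite{Gordaliza}; see \cite{LM} for trimming in the estimation of heavy-tailed means.

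Section \ref{sec:limit} constructs the limit, and Section \ref{sec:opt} states its optimality. Section \ref{sec:rates} gives explicit rates. Section \ref{sec:conc} discusses extensions and limitations. All proofs are in the Appendix.

\section{Confidence limits for the categorical Gini correlation}\label{sec:limit}

\subsection{Categorical Gini correlation}

Fix $d\ge1$ and $K\ge2$. Let $\cP$ be the set of all laws $P$ of $(\bX,Y)$ such that $\E\|\bX\|<\infty$ and $p_*:=\min_kp_k>0$. We write $\rho_g(P)$ for (\ref{rho}), with $\rho_g(P)=0$ if $\Delta=0$. Throughout, $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ are i.i.d.\ from some $P\in\cP$, and $n_k$ is the number of observations in class $k$.

\begin{definition}
A possibly randomized statistic $U$ is a valid upper limit at level $1-\alpha$ if $\PP_P\{\rho_g(P)\le U\}\ge1-\alpha$ for every $P\in\cP$. Valid lower limits are defined analogously.
\end{definition}

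The two directions differ because a small contamination can destroy $\rho_g$ but can hardly increase it.

\begin{proposition}\label{contam}
Let $P\in\cP$ and $0<\eps<1$.

\noindent(a) For every law $P'$ of $(\bX,Y)$ with a finite first moment,
\[
1-\rho_g\big((1-\eps)P+\eps P'\big)\ge\big(1-\rho_g(P)\big)\frac{(1-\eps)p_*}{(1-\eps)p_*+\eps}.
\]
(b) If $P'$ is the point mass at $(\bx,k)$, then
\[
\lim_{\|\bx\|\to\infty}\rho_g\big((1-\eps)P+\eps P'\big)=\frac{\eps(1-p_k)}{p_k+\eps(1-p_k)}.
\]
\end{proposition}

Part (b) and the argument of Bahadur and Savage rule out lower limits.

\begin{theorem}\label{nolower}
If $L$ is a valid lower limit at level $1-\alpha$, then $\PP_P(L>0)\le\alpha$ for every $P\in\cP$. The same holds with $\cP$ replaced throughout by its subclass on which $\E\|\bX\|^2<\infty$ and $\rho_g>0$.
\end{theorem}

Thus no consistent two-sided interval has uniform coverage under these two conditions of \cite{HS} alone.

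\subsection{An upper limit from the Bayesian bootstrap}

Fix $0<\delta<\alpha<1$. Let $w_0,w_1,\dots,w_n$ be i.i.d.\ standard exponential weights, independent of the data. Write $\PP_w$ for probability over the weights with the data held fixed. Suppose first that every class is observed, and put
\[
G_k=\sum_{i:Y_i=k}w_i,\qquad G=\sum_{k=1}^KG_k,\qquad G_*=\min_kG_k,\qquad q_k=G_k/G.
\]
The Gini correlation of the weighted sample is
\[
\rho_w=1-\frac{\sum_kG_k^{-1}\sum_{i,j:\,Y_i=Y_j=k}w_iw_j\|\bX_i-\bX_j\|}{G^{-1}\sum_{i,j=1}^nw_iw_j\|\bX_i-\bX_j\|},
\]
with $\rho_w=0$ if all $\bX_i$ coincide. Let $[p_k^-,p_k^+]$ be the equal-tailed Clopper--Pearson interval for $p_k$ at level $1-\delta/K$. Define
\begin{equation}\label{dagger}
\Lambda=1+\sum_{k=1}^K\frac{\max\{(q_k-p_k^-)^2,(q_k-p_k^+)^2\}}{q_k},\qquad
\rho^\dagger=1-\frac{1-\rho_w}{(1+w_0/G_*)\,\Lambda}.
\end{equation}
If some class is not observed, set $\rho^\dagger=1$. The proposed limit is the conditional quantile
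\[
\bar\rho_n=\inf\{r:\ \PP_w(\rho^\dagger>r)\le\alpha-\delta\}.
\]
By Proposition \ref{contam}(a), the factor $1+w_0/G_*$ allows for one unseen observation of weight $w_0$, at any location and in any class. The factor $\Lambda$ accounts for a second-order effect of estimating the $p_k$. Neither factor involves the scale or the tails of $\bX$.

\begin{theorem}\label{valid}
For all $n\ge1$, $d\ge1$, $K\ge2$ and $P\in\cP$, we have $\PP_P\{\rho_g(P)\le\bar\rho_n\}\ge1-\alpha$. This remains true if $\bar\rho_n$ is replaced by the $j$th largest of $N$ conditionally independent draws of $\rho^\dagger$, where $1\le j\le(\alpha-\delta)(N+1)$.
\end{theorem}

The limit can therefore be computed at the cost of an ordinary bootstrap, and Monte Carlo error does not affect the guarantee.

\section{Optimality}\label{sec:opt}

\subsection{Finite samples}

Worst-case accuracy over $\cP$ is not a useful criterion. Take a law with $\rho_g=1$ and add a very distant atom of mass much smaller than $1/n$. The new correlation is nearly zero, yet with high probability the sample is unchanged, so a valid limit must usually report at least $1$. We therefore measure accuracy at each distribution separately.

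Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and define the envelope
\[
\rho_P^*(\eps)=\sup\{\rho_g(Q):\ Q\in\cP,\ H^2(P,Q)\le\eps\}.
\]
For $\eps$ of order $1/n$, this is the largest correlation among the laws that cannot be told apart from $P$, even by a test that knows both laws. We measure the size of a limit $U$ under $P$ by its $(1-\alpha)$-quantile,
\[
\qu_P(U)=\inf\{x:\ \PP_P(U>x)\le\alpha\}.
\]

\begin{theorem}\label{main}
There are universal constants $c,C,C'>0$ such that the following holds for all $n,d,K$, all $0<\alpha\le1/8$ and $0<\delta\le\alpha/2$, and every $P\in\cP$.

\noindent(a) For every $0<\beta<1$, with probability at least $1-\beta$,
\[
\bar\rho_n\le\rho_P^*\Big(\frac Cn\log\frac1{\alpha\beta}\Big)+\frac{C}{np_*}\log\frac K{\delta\beta}.
\]
(b) Every valid upper limit $U$ at level $1-\alpha$ based on $n'\ge1$ observations satisfies
\[
\qu_P(U)\ge\rho_P^*\Big(\min\Big\{\frac12,\ \frac{\log(1/\alpha)}{13n'}\Big\}\Big).
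\]
(c) Consequently, for every such $U$ with $n'\le cn$,
\[
\qu_P(\bar\rho_n)\le\qu_P(U)+\frac{C'\log(K/\delta)}{np_*}.
\]
\end{theorem}

The hypothesis $\{Q:\rho_g(Q)\ge r\}$ is infinite-dimensional and places no bound on the tails. Up to the constants and the remainder, the theorem says that rejecting all of it is no harder than rejecting its single member closest to $P$. One procedure achieves this for all $P$ at once.

\subsection{Large samples}

Under the moment condition of \cite{HS}, the constant factor also disappears. Fix $P\in\cP$ and $0<\alpha<1$, and assume
\begin{description}
\item[C1.] $\E\|\bX\|^2<\infty$ and $\Delta>0$;
\item[C2.] $\delta=\delta_n\to0$ and $\log(1/\delta_n)=o(\sqrt n)$.
\end{description}
Let $h(\bx)=\E\|\bx-\bX\|$ and $h_k(\bx)=\E(\|\bx-\bX\|\mid Y=k)$. The influence function of $\rho_g$ is
\[
\psi(\bx,k)=\frac{(1-\rho_g)\{2h(\bx)-\Delta\}-\{2h_k(\bx)-\Delta_k\}}{\Delta}.
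\]
Put $\sigma_g^2=\E\psi^2(\bX,Y)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Let $\hat\rho_g$ be the value of $\rho_w$ when all weights equal one.

\begin{theorem}\label{eff}
Under \textbf{C1} and \textbf{C2},
\[
\bar\rho_n=\hat\rho_g+z_\alpha\sigma_g/\sqrt n+o_p(n^{-1/2}).
\]
If also $\sigma_g>0$, then for every sequence $U_n$ of valid upper limits at level $1-\alpha$ and every $x>0$,
\[
\limsup_{n\to\infty}\PP_P\Big(U_n<\rho_g+\frac x{\sqrt n}\Big)\le\Phi\Big(\frac x{\sigma_g}-z_\alpha\Big)=\lim_{n\to\infty}\PP_P\Big(\bar\rho_n<\rho_g+\frac x{\sqrt n}\Big).
\]
\end{theorem}

The single choice $\delta_n=\alpha/\{2\log(en)\}$ meets the conditions on $\delta$ in both theorems. Compared with $\delta=\alpha/2$, it adds $\log\log(en)$ to the logarithm in the remainder of Theorem \ref{main}.

\section{Rates in particular models}\label{sec:rates}

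\begin{proposition}\label{env}
Let $P\in\cP$, $\rho_g=\rho_g(P)$ and $\eps>0$.

\noindent(a) We have $\rho_P^*(\eps)\ge\frac13\min\{1,\eps/p_*\}$, and $\rho_P^*(\eps)\to\rho_g$ as $\eps\to0$.

\noindent(b) If $\bX$ and $Y$ are independent, then $\rho_P^*(\eps)\le64\eps/p_*$.

\noindent(c) Suppose that $\Delta>0$ and $\E\|\bX_1-\bX_2\|^s\le(\kappa\Delta)^s$ for some $1<s\le2$. If $\kappa\eps^{1-1/s}\le1/10$, then for a universal constant $C$,
\[
\rho_P^*(\eps)-\rho_g\le C\Big\{\rho_g\kappa\,\eps^{1-1/s}+\sqrt{\rho_g\eps/p_*}+\eps/p_*\Big\}.
\]
\end{proposition}

Take $\alpha\le1/8$, $\delta=\alpha/2$ and $t=\log(K/\alpha)$, and let $c,C$ denote universal constants. Together with Theorem \ref{main}, the proposition has the following consequences.

First, every valid limit based on $n$ observations has $\qu_P(U)\ge c\min\{1,\log(1/\alpha)/(np_*)\}$ at every $P$. Apart from the term $\log K$, the remainder in Theorem \ref{main}(c) is of the order of this floor.

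Second, under independence, $\bar\rho_n\le Ct/(np_*)$ with probability at least $1-\alpha$, whatever the dimension and the tails. The JEL theory of \cite{HS} excludes this case.

Third, under the moment bound in (c), if $\kappa(t/n)^{1-1/s}\le c$, then with probability at least $1-2\alpha$,
\[
0\le\bar\rho_n-\rho_g\le b_n(\rho_g),\qquad b_n(r)=C\Big\{r\kappa\Big(\frac tn\Big)^{1-1/s}+\sqrt{\frac{rt}{np_*}}+\frac t{np_*}\Big\}.
\]
The limit attains this rate without knowledge of $s$, $\kappa$ or $p_*$. If $s$, $\kappa$ and a lower bound for $p_*$ are known and used in $b_n$, then $[\bar\rho_n-b_n(\bar\rho_n),\bar\rho_n]$ is a two-sided interval with coverage at least $1-2\alpha$, because $b_n$ is increasing.

\section{Conclusions and future work}\label{sec:conc}

Without tail conditions, the categorical Gini correlation can be bounded from above and not from below. The best possible upper limit is described, up to constants and a small remainder, by the Hellinger envelope, and a modified Bayesian bootstrap attains it.

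The proofs use the Euclidean distance only through a representation $\|\bx-\bx'\|=|\phi(\bx)-\phi(\bx')|^2$ in a separable Hilbert space. Theorems \ref{valid}, \ref{main} and \ref{eff} therefore hold for every dissimilarity of this form with $\phi$ measurable, if $\|\bX\|$ is replaced by $|\phi(\bX)|^2$ in the moment conditions. Theorem \ref{nolower} holds when $\phi$ is unbounded. This covers Pearson's correlation ratio in one-way analysis of variance, and the population $R^2$ of distance-based analysis of variance \cite{Anderson} for Hilbertian distances.

The constants in our proof of Theorem \ref{main} are large, although they do not enter the procedure. The correction $\Lambda-1$ is of order $K\log(K/\delta)/n$ and is not negligible for $n$ near $100$, so we make no claim that $\bar\rho_n$ is smaller than the JEL limit in small samples. We have also assumed that the labels are random. It would be useful to reduce the correction, and to find an efficient version for class sizes fixed by design.

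\section{Appendix}

\noindent\textbf{Preliminaries}

By Schoenberg's theorem \cite{Schoenberg}, there are a separable real Hilbert space $(\cH,|\cdot|)$ and a continuous map $\phi:\mathbb R^d\to\cH$ with $\phi(\boldsymbol 0)=0$ and $|\phi(\bx)-\phi(\bx')|^2=\|\bx-\bx'\|$. Put $Z=\phi(\bX)$, so that $\E|Z|^2<\infty$.

Let $\nu$ be a finite measure on $\mathbb R^d\times\{1,\dots,K\}$ with $\int|Z|^2d\nu<\infty$, class masses $\nu_k>0$ and total mass $\nu_+$. Let $\mu^\nu$ and $\mu_k^\nu$ be the overall and class means of $Z$ under $\nu$, and set
\[
T(\nu)=\int|Z-\mu^\nu|^2d\nu,\quad W(\nu)=\int|Z-\mu_Y^\nu|^2d\nu,\quad B(\nu)=T(\nu)-W(\nu)=\sum_k\nu_k|\mu_k^\nu-\mu^\nu|^2.
\]
For a probability measure, $\Delta=2T$ and $\sum_kp_k\Delta_k=2W$. Hence $\rho(\nu):=\rho_g(\nu/\nu_+)$ satisfies $B(\nu)=\rho(\nu)T(\nu)$. We write $\nu_w$ for the measure with mass $w_i$ at $(\bX_i,Y_i)$, $1\le i\le n$, so that $\rho_w=\rho(\nu_w)$.

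The first lemma regresses a function of the label on $Z$. It replaces the unbounded denominator $T$ by one that involves only the labels.

\begin{lemma}\label{reverse}
For $v_1,\dots,v_K\in\cH$, let $V_\nu(v)=\min_{c\in\cH}\sum_k\nu_k|v_k-c|^2$. For all $a\in\cH$ and $b\in\mathbb R$,
\[
\int|v_Y-a-bZ|^2d\nu\ge\{1-\rho(\nu)\}V_\nu(v).
\]
Equality holds for $v_k=\mu_k^\nu-\mu^\nu$, $b=\rho(\nu)$ and $a=-b\mu^\nu$, and then $V_\nu(v)=B(\nu)$.
\end{lemma}
\noindent\emph{Proof.} Let $\bar v=\sum_k\nu_kv_k/\nu_+$. The minimum of the left side over $a$ is $V-2bD+b^2T$, where $D=\sum_k\nu_k\langle v_k-\bar v,\mu_k^\nu-\mu^\nu\rangle$. By the Cauchy--Schwarz inequality, $D^2\le VB=\rho VT$. Hence $2bD\le\rho V+b^2T$, which gives the inequality. In the stated case $D=V=B$, and the left side is $B-2\rho B+\rho^2T=(1-\rho)B$.\done

For $r\in[0,1]$, define
\[
\Psi_r(\nu)=(1-r)T(\nu)-W(\nu)=\{\rho(\nu)-r\}T(\nu).
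\]
Then $\Psi_r(\nu)\le0$ if and only if $\rho(\nu)\le r$. Take any $m,m_1,\dots,m_K\in\cH$ and put $\xi=(1-r)|Z-m|^2-|Z-m_Y|^2$. Expanding $T$ about $m$ and $W$ about the $m_k$ gives
\begin{equation}\label{expand}
\Psi_r(\nu)=\int\xi\,d\nu+\sum_k\frac1{\nu_k}\Big|\int_{Y=k}(Z-m_k)\,d\nu\Big|^2-\frac{1-r}{\nu_+}\Big|\int(Z-m)\,d\nu\Big|^2.
\end{equation}

We use three probability inequalities.

\smallskip\noindent\textbf{(G)} \emph{Gaffke's inequality} (Vlassis and Thomas \cite{VT}). Let $A_1,\dots,A_n$ be independent nonnegative variables with means at most one, independent of the weights. Then $\pi=\PP_w(\sum_{i=1}^nw_iA_i\le\sum_{i=0}^nw_i)$ satisfies $\PP(\pi\le x)\le x$ for $0\le x\le1$. This is needed only for Theorem \ref{valid}.

\smallskip\noindent\textbf{(B)} \emph{Bernstein's inequality in a separable Hilbert space} (\cite{PS}; \cite[Theorem 3.3.4]{Yurinsky}). Let $A_i$ be i.i.d.\ and centered, with $\E|A_i|^j\le j!\,a^2b^{j-2}$ for all integers $j\ge2$. Then $\PP(|\sum_{i=1}^nA_i|\ge x)\le2\exp\{-x^2/(4na^2+2bx)\}$. In particular, $|\sum_iA_i|\le2a\sqrt{nt}+2bt$ with probability at least $1-2e^{-t}$.

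\smallskip\noindent\textbf{(M)} If $J_i$ are i.i.d.\ Bernoulli$(\theta)$ and independent of the weights, then
\[
\PP\Big(\sum_{i=1}^nw_iJ_i<n\theta/4\Big)\le e^{-n\theta/4},\qquad\PP\Big(\sum_{i=1}^nw_iJ_i>4n\theta\Big)\le e^{-n\theta}.
\]
This follows from Markov's inequality, since $\E e^{-w_1J_1}=1-\theta/2$ and $\E e^{w_1J_1/2}=1+\theta$.

\bigskip\noindent\textbf{Proof of Proposition \ref{contam}}

Let $Q=(1-\eps)P+\eps P'$, with class probabilities $p_k'$.

(a) We may assume that $\rho(Q)>0$. Choose $v,a,b$ to give equality in Lemma \ref{reverse} for $Q$, and let $\nu=(1-\eps)P$. Since $\nu\le Q$,
\[
\{1-\rho(Q)\}V_Q(v)\ge\int|v_Y-a-bZ|^2d\nu\ge\{1-\rho(P)\}V_\nu(v)\ge\{1-\rho(P)\}V_Q(v)\min_k\frac{\nu_k}{p_k'}.
\]
Divide by $V_Q(v)=B(Q)>0$ and use $p_k'\le\nu_k+\eps$.

(b) As $\|\bx\|\to\infty$, the Gini mean difference of $Q$ is $2\eps(1-\eps)\|\bx\|+O(1)$. The numerator in (\ref{rho}) is $2\eps(1-\eps)p_k\|\bx\|/p_k'+O(1)$. So $\rho_g(Q)\to1-p_k/p_k'$, where $p_k'=p_k+\eps(1-p_k)$.\done

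\noindent\textbf{Proof of Theorem \ref{nolower}}

Fix $P$ and $\eta>0$. For every small $\eps$, Proposition \ref{contam}(b) gives a mixture $Q$ of $P$ and a point mass, with weights $1-\eps$ and $\eps$, such that $0<\rho_g(Q)<\eta$. The law $Q$ has a finite second moment if $P$ does. Thus
\[
(1-\eps)^n\,\PP_P(L>\eta)\le\PP_Q(L>\eta)\le\alpha.
\]
Let $\eps\to0$ and then $\eta\to0$.\done

\noindent\textbf{Proof of Theorem \ref{valid}}

Write $\rho=\rho_g(P)$. Since $\rho^\dagger\ge0$, we may assume that $\rho>0$. Let $v_k=\mu_k^P-\mu^P$. These vectors are not all equal, and $\sum_kp_kv_k=0$. Define
\[
\zeta_i=|v_{Y_i}-\rho(Z_i-\mu^P)|^2-(1-\rho)|v_{Y_i}|^2,\qquad M_0=(1-\rho)\max_k|v_k|^2.
\]
The $\zeta_i$ are i.i.d.\ and satisfy $\zeta_i\ge-M_0$. By the equality case of Lemma \ref{reverse}, they have mean zero. Let
\[
\mathcal A=\Big\{\sum_{i=1}^nw_i\zeta_i\le M_0w_0\Big\},\qquad\pi=\PP_w(\mathcal A).
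\]
If $\rho<1$, then (G) with $A_i=1+\zeta_i/M_0$ gives $\PP(\pi\le x)\le x$. If $\rho=1$, then $\zeta_i=0$ almost surely and $\pi=1$, so the same bound holds.

Let $\mathcal C$ be the event that $p_k\in[p_k^-,p_k^+]$ for all $k$. It depends only on the data, and $\PP(\mathcal C)\ge1-\delta$. We claim that $\rho^\dagger\ge\rho$ on $\mathcal A\cap\mathcal C$. This is clear if a class is not observed. Otherwise, Lemma \ref{reverse} and the definition of $\mathcal A$ give
\begin{align}
(1-\rho_w)V_{\nu_w}(v)&\le\sum_{i=1}^nw_i|v_{Y_i}-\rho(Z_i-\mu^P)|^2\le(1-\rho)\Big\{\sum_kG_k|v_k|^2+w_0\max_k|v_k|^2\Big\}\nonumber\\
&\le(1-\rho)\Big(1+\frac{w_0}{G_*}\Big)\sum_kG_k|v_k|^2.\label{chain}
\end{align}
Put $\bar v=\sum_kq_kv_k$. Since $\sum_kp_kv_k=0$, we have $\bar v=\sum_k(q_k-p_k)(v_k-\bar v)$. By the Cauchy--Schwarz inequality, on $\mathcal C$,
\[
\sum_kG_k|v_k|^2=V_{\nu_w}(v)+G|\bar v|^2\le V_{\nu_w}(v)\Big\{1+\sum_k\frac{(q_k-p_k)^2}{q_k}\Big\}\le\Lambda V_{\nu_w}(v).
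\]
Substituting in (\ref{chain}) and dividing by $V_{\nu_w}(v)>0$ proves the claim.

If $\bar\rho_n<\rho$, then $\PP_w(\rho^\dagger\ge\rho)\le\alpha-\delta$. On $\mathcal C$, the claim then gives $\pi\le\alpha-\delta$. Hence $\PP(\bar\rho_n<\rho)\le\delta+(\alpha-\delta)=\alpha$.

The Monte Carlo limit is below $\rho$ only if at most $j-1$ draws are at least $\rho$. On $\mathcal C$, the conditional probability of this is at most $f(\pi)$, where $f(x)=\PP\{\mathrm{Bin}(N,x)\le j-1\}$. Since $f$ is decreasing and $\PP(\pi\le x)\le x$, we have $\E f(\pi)\le\int_0^1f(x)\,dx=j/(N+1)\le\alpha-\delta$.\done

\noindent\textbf{Proof of Theorem \ref{main}}

We first trim $P$ to a ball centered at the mean of the part that is kept.

\begin{lemma}\label{trim}
For $0<\eps<1$ there are a function $\omega=\omega(\bX,Y)\in[0,1]$ with $\E\omega=1-\eps$ and a number $R\in[0,\infty)$ with the following property. If $m=\E(\omega Z)/(1-\eps)$, then almost surely $|Z-m|\le R$ where $\omega>0$, and $|Z-m|\ge R$ where $\omega<1$.
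\end{lemma}
\noindent\emph{Proof.} The set $\Omega$ of $[0,1]$-valued functions with mean $1-\eps$ is weakly sequentially compact in $L^2(P)$. Suppose that $\omega_j\to\omega$ weakly in $\Omega$. By boundedness, $\E(\omega_jf)\to\E(\omega f)$ for every integrable $f$. Also $\E(\omega_jZ)\to\E(\omega Z)$ in norm: in an orthonormal basis each coordinate converges, and the squared differences are dominated by the second moments of the coordinates of $Z$, which are summable. Therefore
\[
J(\omega)=\min_c\E(\omega|Z-c|^2)=\E(\omega|Z|^2)-|\E(\omega Z)|^2/(1-\eps)
\]
has a minimizer $\omega$ in $\Omega$. With $m$ as in the statement, every $\omega'\in\Omega$ satisfies $\E(\omega'|Z-m|^2)\ge J(\omega')\ge\E(\omega|Z-m|^2)$. The necessity part of the Neyman--Pearson lemma now gives the result, with $R$ a $(1-\eps)$-quantile of $|Z-m|$.\done

The next lemma is the main step. Bernstein's inequality for the kept observations has a variance term and a range term. We absorb the variance term into the envelope by tilting the trimmed law. The range term involves $R$, over which we have no control. It is cancelled by the trimmed observations, which are far from $m$ and so lower the correlation.

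\begin{lemma}\label{dev}
Let $t>0$, and suppose that $r:=\rho_P^*(2^{14}t/n)+2^{22}t/(np_*)<1$. With probability at least $1-6e^{-t}-Ke^{-np_*/8}$ over the data and the weights, $G_*\ge np_*/8$ and $\rho_w\le r$.
\end{lemma}
\noindent\emph{Proof.} Put $\eps=2^{12}t/n$, $\gamma=2^8t/n$ and $r_0=\rho_P^*(4\eps)$. Then
\begin{equation}\label{small}
r-r_0=2^{10}\eps/p_*,\qquad\text{so}\qquad\eps/p_*\le2^{-10}r<2^{-10}.
\end{equation}

\emph{Step 1: trimming.} Take $\omega,m,R$ from Lemma \ref{trim}, and let $dP^\circ=\omega\,dP/(1-\eps)$. For each $k$ we have $\E(\omega\mathbf 1\{Y=k\})\ge p_k-\eps\ge p_k/2$, so $P^\circ\in\cP$. The total variation distance between $P$ and $P^\circ$ is at most $\eps$. Hence $H^2(P,P^\circ)\le\eps$ and $\rho(P^\circ)\le r$.

Let $m_k$ be the class means under $P^\circ$, and put $v_k=m_k-m$, $T^\circ=T(P^\circ)$ and $\Theta=T^\circ/p_*$. Then $|v_k|\le R$ and $|v_k|^2\le2B(P^\circ)/p_k\le2r\Theta$. The function $\xi$ in (\ref{expand}) equals
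\[
\xi=-r|Z-m|^2+2\langle Z-m,v_Y\rangle-|v_Y|^2.
\]
Since $2|\langle Z-m,v_Y\rangle|\le\frac r2|Z-m|^2+\frac2r|v_Y|^2$, we have everywhere
\begin{equation}\label{xi}
-\tfrac{3r}2|Z-m|^2-6\Theta\le\xi\le-\tfrac r2|Z-m|^2+4\Theta.
\end{equation}
Let $\bar\xi$ and $\sigma^2$ be the mean and variance of $\xi$ under $P^\circ$, and let $g=\xi-\bar\xi$. By (\ref{expand}), $\bar\xi=\Psi_r(P^\circ)\le0$. By (\ref{xi}), $P^\circ$-almost surely,
\[
|g|\le M:=2rR^2+10\Theta.
\]

\emph{Step 2: tilting.} Let $\lambda=\sqrt\gamma/(\sigma+2M\sqrt\gamma)$ if $\sigma>0$, and $\lambda=0$ otherwise. Define $dQ=(1+\lambda g)\,dP^\circ$. Then $|\lambda g|\le1/2$, so $Q\in\cP$ and $T(Q)\ge T^\circ/2$. Also $H^2(P^\circ,Q)\le\lambda^2\sigma^2\le\gamma\le\eps$, so the triangle inequality gives $H^2(P,Q)\le4\eps$. Thus $\rho(Q)\le r_0$, and by (\ref{small}),
\[
\Psi_r(Q)\le-(r-r_0)T^\circ/2=-512\eps\Theta.
\]
On the other hand,
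\[
\int\xi\,dQ=\bar\xi+\lambda\sigma^2\ge\bar\xi+\sigma\sqrt\gamma-2M\gamma,\qquad\Big|\int(Z-m)\,dQ\Big|^2\le\lambda^2\sigma^2T^\circ\le M\gamma.
\]
So (\ref{expand}) gives $\Psi_r(Q)\ge\bar\xi+\sigma\sqrt\gamma-3M\gamma$. Combining the two bounds,
\begin{equation}\label{tilt}
\bar\xi+16\sigma\sqrt{t/n}\le-512\eps\Theta+768Mt/n.
\end{equation}

\emph{Step 3: sampling.} Given the data, and independently of the weights, let $I_i$ be independent Bernoulli variables with means $\omega(\bX_i,Y_i)$. Given $I_i=1$, the $i$th observation has law $P^\circ$. If $I_i=0$, then $|Z_i-m|\ge R$ almost surely. Write $\xi_i$ and $g_i$ for the values of $\xi$ and $g$ at the $i$th observation, and put
\[
O=\sum_{i=1}^nw_i(1-I_i),\qquad S=\sum_{i=1}^nw_i(1-I_i)|Z_i-m|^2\ge OR^2.
\]
Consider the four events
\begin{align}
&\textstyle\sum_{i:Y_i=k}w_iI_i\ge np_k/8\quad\text{for all }k,\label{e1}\\
&n\eps/4\le O\le4n\eps,\label{e2}\\
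&\textstyle\sum_iw_iI_ig_i\le2\sigma\sqrt{nt}+2Mt,\label{e3}\\
&\textstyle\sum_k\big|\sum_{i:Y_i=k}w_iI_i(Z_i-m_k)\big|^2\le8T^\circ nt+32R^2t^2.\label{e4}
\end{align}
By (M), the first fails with probability at most $Ke^{-np_*/8}$, and the second with probability at most $2e^{-t}$. Since $\E w_i^j=j!$, inequality (B) applies to the centered variables $w_iI_ig_i$ with $a=\sigma$ and $b=M$. It also applies, with $a^2=T^\circ$ and $b=2R$, to the centered vectors in $\cH^K$ whose $k$th component is $w_iI_i(Z_i-m_k)\mathbf 1\{Y_i=k\}$. So each of the last two events fails with probability at most $2e^{-t}$. Assume from now on that all four hold. Then $G_*\ge np_*/8$.

\emph{Step 4: cancellation.} We apply (\ref{expand}) to $\nu_w$ and drop its last term, which is nonpositive. By $\bar\xi\le0$, (\ref{e1}), (\ref{e3}) and (\ref{tilt}), the kept observations contribute
\[
\sum_iw_iI_i\xi_i\le\frac n8\Big(\bar\xi+16\sigma\sqrt{t/n}\Big)+2Mt\le-64n\eps\Theta+98Mt=-64n\eps\Theta+196trR^2+980t\Theta.
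\]
By (\ref{xi}) and (\ref{e2}), the trimmed observations contribute
\[
\sum_iw_i(1-I_i)\xi_i\le-rS/2+16n\eps\Theta.
\]
For the quadratic term, the Cauchy--Schwarz inequality and $|Z-m_Y|^2\le2|Z-m|^2+4\Theta$ give
\[
\sum_k\Big|\sum_{i:Y_i=k}w_i(1-I_i)(Z_i-m_k)\Big|^2\le O(2S+4\Theta O).
\]
Together with (\ref{e1}), (\ref{e4}), (\ref{e2}) and (\ref{small}), this yields
\begin{align*}
\sum_k\frac1{G_k}\Big|\sum_{i:Y_i=k}w_i(Z_i-m_k)\Big|^2&\le\frac{16}{np_*}\big(8T^\circ nt+32R^2t^2+2OS+4\Theta O^2\big)\\
&\le128t\Theta+\frac{\eps}{p_*}\big(tR^2+128S+1024n\eps\Theta\big)\\
&\le128t\Theta+trR^2+rS/8+n\eps\Theta.
\end{align*}
Adding the three contributions,
\[
\Psi_r(\nu_w)\le(1108t-47n\eps)\Theta+r\big(197tR^2-3S/8\big).
\]
Now $n\eps=4096t$ and $S\ge OR^2\ge1024tR^2$, so both terms are nonpositive. Hence $\rho_w\le r$.\done

\emph{Part (a).} Let $t=\log\{28/(\alpha\beta)\}$ and $u=\log\{12K/(\delta\beta)\}$, so that $t\le u$. These are bounded by universal multiples of the two logarithms in the statement. Below, $C_1,C_2,\dots$ are universal constants. Since $\bar\rho_n\le1$, we may assume that $np_*\ge2^{12}u$ and that the number $r$ in Lemma \ref{dev} is less than one.

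Apply (B) to the summands of $n_k-np_k$ and of $G_k-np_k$, with $a=2\sqrt{p_k}$ and $b=2$, and to those of $G-n$, with $a=b=2$. With probability at least $1-5Ke^{-u}$,
\[
|n_k-np_k|\le8\sqrt{np_ku},\quad|G_k-np_k|\le8\sqrt{np_ku}\quad\text{for all }k,\qquad|G-n|\le8\sqrt{nu}.
\]
On this event $q_k\ge p_k/2$ and $|q_k-p_k|\le C_1\sqrt{p_ku/n}$.

Let $\hat p_k=n_k/n$ and $\ell=\log(2K/\delta)\le u$, and write $\mathrm{kl}$ for the binary relative entropy. By Chernoff's bound, $n\,\mathrm{kl}(\hat p_k,p_k^\pm)\le\ell$. Since $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$,
\begin{equation}\label{cp}
|p_k^\pm-\hat p_k|\le\sqrt{2\hat p_k\ell/n}+2\ell/n.
\end{equation}
Thus, on the same event, $|q_k-p_k^\pm|\le C_2\sqrt{p_ku/n}$ and $\Lambda-1\le C_3Ku/n\le C_3u/(np_*)$.

Also $w_0\le t$ with probability $1-e^{-t}$. Definition (\ref{dagger}) implies
\begin{equation}\label{sandwich}
\rho_w\le\rho^\dagger\le\rho_w+w_0/G_*+(\Lambda-1).
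\end{equation}
With Lemma \ref{dev}, we obtain $\rho^\dagger\le r_1:=r+C_4u/(np_*)$ outside an event of joint probability at most
\[
7e^{-t}+6Ke^{-u}\le\alpha\beta/2\le\beta(\alpha-\delta).
\]
By Markov's inequality, $\PP_w(\rho^\dagger>r_1)\le\alpha-\delta$ with probability at least $1-\beta$ over the data. In that case $\bar\rho_n\le r_1$, which proves (a).

\emph{Part (b).} Let $\eps$ be the argument of $\rho_P^*$ in the statement, and take $Q\in\cP$ with $H^2(P,Q)\le\eps$. The Hellinger affinity between the two laws of the sample, including any auxiliary randomization, is at least
\[
(1-\eps)^{n'}\ge e^{-2n'\eps}\ge\alpha^{2/13}>2\sqrt\alpha,
\]
where the last step uses $\alpha\le1/8$. Split the affinity over $\{U<\rho_g(Q)\}$ and its complement. The Cauchy--Schwarz inequality and validity at $Q$ bound it by $\sqrt\alpha+[\PP_P\{U\ge\rho_g(Q)\}]^{1/2}$. So $\PP_P\{U\ge\rho_g(Q)\}>\alpha$, and therefore $\qu_P(U)\ge\rho_g(Q)$. Take the supremum over $Q$.

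\emph{Part (c).} Use (a) with $\beta=\alpha$, and note that $\log\{K/(\delta\alpha)\}\le2\log(K/\delta)$. Let $\eps_1=2C\log(1/\alpha)/n$, $c=1/(26C)$ and $C'=4C$. If $\eps_1\le1/2$, then (b) gives $\qu_P(U)\ge\rho_P^*(\eps_1)$, and (c) follows. If $\eps_1>1/2$, the remainder in (c) exceeds one, while $\qu_P(U)\ge0$ by (b).\done

\noindent\textbf{Proof of Theorem \ref{eff}}

Take $r=\rho_g$, $m=\mu^P$ and $m_k=\mu_k^P$ in (\ref{expand}). We have $|\phi(\bx)-\mu^P|^2=h(\bx)-\Delta/2$, and similarly within each class, so $\xi=T(P)\psi$. For $\nu=\nu_w$, the quadratic terms in (\ref{expand}) are $O_p(1)$, because they involve centered sums with finite second moments. Also $T(\nu_w)/n\to T(P)>0$ in probability. The same holds with unit weights. Writing $\psi_i=\psi(\bX_i,Y_i)$, we obtain
\[
\rho_w-\rho_g=\frac1n\sum_{i=1}^nw_i\psi_i+o_p(n^{-1/2}),\qquad\hat\rho_g-\rho_g=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}).
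\]
By (\ref{cp}), (\ref{sandwich}) and \textbf{C2}, $\rho^\dagger-\rho_w=o_p(n^{-1/2})$. Hence, in joint probability,
\[
\sqrt n(\rho^\dagger-\hat\rho_g)=n^{-1/2}\sum_{i=1}^n(w_i-1)\psi_i+o_p(1).
\]
By \textbf{C1}, almost surely $n^{-1}\sum_i\psi_i^2\to\sigma_g^2$ and $\max_{i\le n}\psi_i^2/n\to0$. By Lindeberg's theorem, the conditional law of $\sqrt n(\rho^\dagger-\hat\rho_g)$ converges weakly, in probability, to $N(0,\sigma_g^2)$. Its $(1-\alpha+\delta_n)$-quantile therefore tends to $z_\alpha\sigma_g$ in probability, also when $\sigma_g=0$. This proves the expansion. The central limit theorem for $\hat\rho_g$ then gives the stated limit for $\bar\rho_n$.

For the bound on $U_n$, take a bounded function $f$ with $\E f=0$, $\E f^2=1$ and $\E(f\psi)>0$. Let $a>x/\E(f\psi)$ and $dP_n=(1+af/\sqrt n)\,dP$. By (\ref{expand}), $\rho_g(P_n)=\rho_g+a\E(f\psi)/\sqrt n+O(1/n)$. For large $n$, validity at $P_n$ shows that the event $\{U_n<\rho_g+x/\sqrt n\}$ has probability at most $\alpha$ under $P_n$. The log-likelihood ratio of the sample under $P_n$ against $P$ is asymptotically $N(-a^2/2,a^2)$ under $P$ and $N(a^2/2,a^2)$ under $P_n$. By the Neyman--Pearson lemma, the probability of the event under $P$ is at most $\Phi(a-z_\alpha)+o(1)$. Let $a\downarrow x/\E(f\psi)$, and then let $f\to\psi/\sigma_g$ in $L^2(P)$.\done

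\noindent\textbf{Proof of Proposition \ref{env}}

By monotonicity, it suffices to prove the lower bound in (a) for $\eps\le p_*$. Apply Proposition \ref{contam}(b) to the rarest class. The mixture is within squared Hellinger distance $\eps$ of $P$, and $p_*\le1/2$. So $\rho_P^*(\eps)\ge\eps/(2p_*+\eps)\ge\eps/(3p_*)$.

For the remaining claims we may assume that $\theta^2:=2\eps/p_*\le1/32$. Consider two laws on $\cH$ with densities $f_1,f_2$, total variances $T_1,T_2$, means at distance $D$, and squared Hellinger distance $H^2\le1/4$. Let $c$ be the midpoint of the means. The Cauchy--Schwarz inequality applied to $\int(z-c)(\sqrt{f_1}-\sqrt{f_2})(\sqrt{f_1}+\sqrt{f_2})$ gives $D^2\le4H^2(T_1+T_2+D^2/2)$. Hence
\begin{equation}\label{means}
D^2\le8H^2(T_1+T_2).
\end{equation}
Let $Q\in\cP$ satisfy $H^2(P,Q)\le\eps$, with class probabilities $p_k'$ and conditional laws $F_k'$. The identity
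\[
H^2(P,Q)=\tfrac12\sum_k\big(\sqrt{p_k}-\sqrt{p_k'}\big)^2+\sum_k\sqrt{p_kp_k'}\,H^2(F_k,F_k')
\]
shows that $|\sqrt{p_k'/p_k}-1|\le\theta$ and $H^2(F_k,F_k')\le\theta^2$.

Under independence all $F_k$ coincide, so $H^2(F_k',F_l')\le4\theta^2$. Then (\ref{means}) gives
\[
B(Q)=\tfrac12\sum_{k,l}p_k'p_l'|\mu_k^Q-\mu_l^Q|^2\le32\theta^2W(Q),
\]
which proves (b). It also gives the convergence in (a) when $\Delta=0$.

In general, $B(Q)\le\sum_kp_k'|\mu_k^Q-\mu^P|^2$. By Minkowski's inequality and (\ref{means}),
\begin{equation}\label{BQ}
\sqrt{B(Q)}\le(1+\theta)\sqrt{B(P)}+\sqrt8\,\theta\big\{(1+\theta)^2T(P)+T(Q)\big\}^{1/2}.
\end{equation}
To bound $T(Q)$ from below, let $L>0$ and $D_L=\min\{\|\bX_1-\bX_2\|,L\}$. If $f_1,f_2$ are densities of $P\otimes P$ and $Q\otimes Q$, then $f_2\ge f_1+2\sqrt{f_1}(\sqrt{f_2}-\sqrt{f_1})$ and $\int(\sqrt{f_2}-\sqrt{f_1})^2\le4\eps$. Therefore
\begin{equation}\label{TQ}
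2T(Q)\ge\E_QD_L\ge\E_PD_L-4\big(\eps\,\E_PD_L^2\big)^{1/2}.
\end{equation}
Letting $\eps\to0$ and then $L\to\infty$ shows that $T(Q)\ge T(P)-o(1)$ uniformly in $Q$. With (\ref{BQ}), this completes the proof of (a).

For (c), put $\eta=\kappa\eps^{1-1/s}$ and $L=\kappa\Delta\eps^{-1/s}$. The moment bound gives
\[
\E_PD_L\ge\Delta-(\kappa\Delta)^sL^{1-s}=(1-\eta)\Delta,\qquad\eps\,\E_PD_L^2\le\eps(\kappa\Delta)^sL^{2-s}=\eta^2\Delta^2.
\]
By (\ref{TQ}), $T(Q)\ge(1-5\eta)T(P)\ge T(P)/2$. Then (\ref{BQ}) gives $\sqrt{\rho_g(Q)}\le\sqrt{(1+10\eta)\rho_g}+C_5\theta$ for a universal $C_5$. Squaring proves (c).\done

\end{document}
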